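\documentclass[11pt,letterpaper,oneside,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\cF}{\mathrm{F}}
\newcommand{\cG}{\mathrm{G}}
\newcommand{\cH}{\mathrm{H}}
\DeclareMathOperator{\kl}{kl}

\title{The Price of Data Dependence in Minimax \\ Sequential Hypothesis Tests for Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least favorable distributions of minimax sequential tests are known to depend on the observed data. It is determined, up to absolute constants, how many samples this dependence can cost. There are $K$ hypotheses on a process with an observed Markov state, and the conditional distributions range over dominated, closed and convex uncertainty sets. No ergodicity is assumed. Suppose that, for every choice of fixed and known transition kernels and every initial state, error probabilities $\alpha\le1/5$ can be achieved with expected run length at most $n$ under all hypotheses. It is shown that a single test then achieves them against all data dependent distributions, with an expected run length of order at most
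\[
 n^2\log\Bigl(1+\frac{\log K}{n}\Bigr)+n\min\Bigl\{\log K,\log\frac1\alpha\Bigr\}.
\]
For all $K$, all such $\alpha$ and all $n\ge50$, this order is attained by a finite model with state dependent density bands. The corresponding sharp orders are also found for fixed sample size tests and for run lengths measured under a separate uncertainty set. In particular, for a bounded number of hypotheses, fixed transition kernels are always least favorable up to a constant factor in the run length.
\end{abstract}

\section{Introduction}

Sequential tests save samples by stopping as soon as the evidence is conclusive \cite{Wald}. The evidence is weighed with respect to a model, so that both the savings and the error guarantees can be lost when the model is wrong. Minimax robust tests avoid this by replacing each hypothesis with a set of distributions. In the classical theory of Huber and Strassen \cite{Huber,HS}, the resulting problem is solved by picking one least favorable distribution from each set and testing these against each other. The robust problem is then exactly as hard as the hardest simple problem that it contains.

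Fau\ss{}, Zoubir and Poor \cite{FZP} studied minimax sequential tests for $K$ hypotheses on a Markov process, and found that this picture changes. Their least favorable distributions are \emph{data dependent}: they react to the likelihood ratios accumulated so far, and not only to the state of the process. They are characterized by an integral equation that has $K+1$ likelihood ratios among its arguments and can be solved numerically when $K$ is small. The equation does not reveal how large the effect is. How much harder than its hardest simple Markov problem can a robust problem be?

This question is answered here. Let the state be observed and the uncertainty sets be dominated, closed and convex. Let $\alpha\le1/5$ be the admissible error probability and $L=\log(1/\alpha)$. Assume that $n$ samples suffice, from every initial state, whenever each hypothesis is replaced by one of its transition kernels. The contributions are the following.
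\begin{itemize}
\item If the expected run length is measured under the hypotheses, its minimax value is of order at most $n^2\log(1+(\log K)/n)+n\min\{\log K,L\}$. At a fixed error level this is at most quadratic in $n$ and doubly logarithmic in $K$.
\item For fixed sample size tests the order is at most $n+n^2\log(1+(\log K)/(nL))$.
\item If the expected run length is measured under a separate uncertainty set, as in the Kiefer--Weiss problem, the order is at most $n\log K$.
\item All three orders are attained, for every $K$, every $\alpha\le 1/5$ and every $n\ge50$, by finite models whose uncertainty sets are density bands. These models depend on $n$, $K$ and $\alpha$, and their state spaces are large.
\end{itemize}
The constants are absolute. They involve neither the sample space, nor the state space, nor a mixing time.

Earlier comparisons between robust and simple problems are mainly of two kinds. The first is non-asymptotic and rests on pairwise tests. For two convex sets and independent observations, the largest Hellinger affinity determines the sample size up to a constant. This is due to Le Cam and Birg\'e \cite{LeCam,Birge84}; see \cite{Birge13} for related tests for Markov chains. Goldenshluger, Juditsky and Nemirovski \cite{GJN,JN} combined such tests into multiple and sequential tests that are optimal up to logarithmic factors. The bound $n\log K$ above is a counterpart of these results for Markov processes and expected run lengths.

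The second kind is asymptotic. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} showed that data dependence does not change the error exponents for two convex sets on a finite alphabet. Modak, Bakshi, Dey and Prabhakaran \cite{Modak} found the exponents of the sequential version. Sethi et al.\ \cite{Sethi} obtained first-order optimal one-sided tests for finite Markov chains with a fixed but unknown kernel. In these works the model is held fixed while $\alpha\to0$. A related question for corrupted independent samples was answered by Blanc and Valiant \cite{BV}, who showed that adaptive and oblivious corruptions are equivalent up to a polynomial in the sample size and in the logarithm of the alphabet size. For exact minimax solutions, see the survey \cite{Survey} and the recent paper \cite{NPKW}. None of these results gives the order of the loss for Markov processes, and its quadratic growth does not seem to have been observed before.

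The problem is formalized in Section~\ref{sec:problem}. Section~\ref{sec:projection} transfers information from fixed kernels to data dependent distributions, and Section~\ref{sec:tests} turns this into tests. The main result is stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. The extremal models are given in Section~\ref{sec:examples}. All proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:problem}

\subsection{Notation}

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\Ind$ is the indicator function. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$, and $\kl(x,y)$ is its value for Bernoulli distributions with means $x$ and $y$. For error levels $\alpha$ and $\beta$, let
\[
 L=\log(1/\alpha),\qquad B=\log(1/\beta).
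\]
Throughout, $K\ge2$ and $n\ge1$ are integers, $0<\alpha\le1/5$ and $0<\beta\le1/4$.

\subsection{Underlying process and uncertainty model}

The model follows \cite{FZP}, with convexity and measurability made explicit.
\begin{description}
\item[Assumption 1:] The observations $X_t$ and the states $\Theta_t$ take values in standard Borel spaces $\Omega_X$ and $\Omega_\Theta$. The initial state $\theta_0$ is known, and $\Theta_{t+1}=\xi(\Theta_t,X_{t+1})$ for a known measurable function $\xi$.
\item[Assumption 2:] For $k=0,\dots,K$ and each state $\theta$, the uncertainty set $\Pcal^{(k)}_\theta$ is a convex set of probability densities with respect to a $\sigma$-finite measure $\mu$, and is closed in $L^1(\mu)$.
\item[Assumption 3:] For each $k$ there is at least one \emph{kernel}, that is, a jointly measurable function $p_\theta(x)$ with $p_\theta\in\Pcal^{(k)}_\theta$ for all $\theta$.
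\end{description}
Let $\Pcal_k(\theta_0)$ be the set of laws of $(X_t)_{t\ge1}$ under which, for all $t$ and all histories $(x_1,\dots,x_t)$, the conditional density of $X_{t+1}$ belongs to $\Pcal^{(k)}_{\theta_t}$. This density is jointly measurable and may depend on the entire history. Such laws are called \emph{feasible}. A feasible law is called \emph{stationary} if its conditional densities are given by a single kernel; no invariant distribution is implied. For $k\in[K]$, the hypothesis $\mathcal H_k$ states that the law belongs to $\Pcal_k(\theta_0)$.

On a finite horizon $T$, laws are identified with their densities with respect to $\mu^{\otimes T}$, and this measure is omitted from integrals. Two facts are used repeatedly. First, given any history, the remainder of a feasible law is feasible from the current state. Second, $\Pcal_k(\theta_0)$ is convex, since the conditional densities of a mixture are convex combinations of those of its components.

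\subsection{Performance metrics and problem formulation}

A test consists of a stopping time $\tau$ and a decision $\delta\in[K]$, both of which may use independent randomization. It has \emph{level} $\alpha$ if
\[
 P(\tau<\infty,\ \delta\ne k)\le\alpha\qquad\text{for all }k\in[K]\text{ and all }P\in\Pcal_k(\theta_0).
\]
Its \emph{cost} is measured by one of three criteria.
\begin{description}
\item[$\cH$:] The expected run length under the hypotheses, $\max_{k\in[K]}\sup_{P\in\Pcal_k(\theta_0)}\E_P[\tau]$.
\item[$\cF$:] The sample size $\tau$, which is required to be a constant.
\item[$\cG$:] The expected run length under a general uncertainty set, $\sup_{P\in\Pcal_0(\theta_0)}\E_P[\tau]$.
\end{description}
The set $\Pcal_0$ is used only in criterion $\cG$, and termination is not required outside of it. The \emph{minimax cost} is the infimum of the cost over all tests of level $\alpha$.

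\begin{definition}
A model has \emph{stationary cost at most $n$} at level $\alpha$ if the following holds. For every initial state and every choice of one kernel for each $k$, the problem in which the uncertainty sets are replaced by these kernels admits a test of level $\alpha$ and cost at most $n$.
\end{definition}

The test in this definition may depend on the kernels and on the initial state. The stationary cost is therefore what the classical approach would predict: it is the cost of the hardest simple problem.

\begin{definition}
For $\mathrm C\in\{\cH,\cF,\cG\}$, let $N_{\mathrm C}(n,K,\alpha)$ be the supremum of the minimax cost at level $\alpha$ over all initial states and all models with $K$ hypotheses that satisfy Assumptions 1--3 and have stationary cost at most $n$ at level $\alpha$. Both costs refer to criterion $\mathrm C$.
\end{definition}

\section{Stationary Projections}\label{sec:projection}

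In this section, the assumption on stationary laws is converted into bounds that hold for all feasible laws. The tool is the replacement of a history dependent policy by a stationary one via its occupation measure, which is familiar from Markov decision theory \cite{DS,Altman}. What matters here is its effect on divergences.

\begin{lemma}\label{lm:projection}
Fix $\theta_0$ and let $T=4n$. With every density $Q$ on $\Omega_X^T$ one can associate a measure $\tilde Q$ on $\Omega_X^n$ of mass at least $7/8$, and a probability law $\bar Q$ on $\Omega_X^n$, such that the following holds.
\begin{enumerate}
\item For every $k$ and every $P\in\Pcal_k(\theta_0)$, there are a stationary law $P^\circ\in\Pcal_k(\theta_0)$ and a probability measure $Q'\ge\tilde Q$ with $D(Q'\|P^\circ)\le2D(Q\|P)$.
\item For every density $R$ on $\Omega_X^T$, there is a probability measure $Q''\ge\tilde Q$ with $D(Q''\|\bar R)\le8nD(Q\|R)$.
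\end{enumerate}
The divergences on the left refer to $n$ observations, those on the right to $T$ observations.
\end{lemma}

The lemma is proven in Appendix~\ref{apd:projection}. The law $P^\circ$ depends on $Q$, whereas $\bar R$ depends on $R$ alone and can serve as a common reference for many hypotheses. This costs a factor of order $n$, which is the origin of the square in the main result.

\begin{theorem}\label{th:hellinger}
Let $P_k\in\Pcal_k(\theta_0)$ be arbitrary feasible laws with an arbitrary common initial state, and let $j\ne k$ be elements of $[K]$.
\begin{enumerate}
\item Let the stationary cost at level $\alpha$ be at most $n$ under criterion $\cG$. On the horizon $128n$, and with $s=1/(4L)$,
\begin{equation}\label{eq:triple}
 \int P_0^{1-2s}P_j^sP_k^s\le e^{-1/320}.
\end{equation}
Under criterion $\cH$, the same is true with $\Pcal_0=\Pcal_i$ for any $i\in[K]$.
\item Let the stationary cost at level $\beta$ be at most $n$ under criterion $\cF$. On the horizon $4n$,
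\begin{equation}\label{eq:pair}
 \int\sqrt{P_jP_k}\le e^{-B/160}.
\end{equation}
Moreover, for every density $R$ and all $s_1,\dots,s_K\in(0,1/2]$, the numbers $d_k=-\log\int P_k^{1-s_k}R^{s_k}$ satisfy
\begin{equation}\label{eq:packing}
 \sum_{k:\,d_k<B/160}\exp(-16nd_k/s_k)\le4.
\end{equation}
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{apd:hellinger}. The first two inequalities separate pairs of hypotheses. The third limits the number of hypotheses that can be close to one and the same process.

\section{Robust Tests}\label{sec:tests}

By a standard form of the minimax theorem, compare \cite{LeCam}, it is enough to construct tests for feasible laws that are known to the test designer.

\begin{lemma}\label{lm:minimax}
Let $\mathcal C_1,\dots,\mathcal C_m$ be nonempty convex sets of probability densities with respect to a $\sigma$-finite measure, and let $c_1,\dots,c_m$ be real functions on a finite set of decisions. Suppose that for every choice of $P_i\in\mathcal C_i$ there is a randomized rule $\delta$ with $\E_{P_i}[c_i(\delta)]\le0$ for all $i$. Then one rule satisfies these inequalities for all choices.
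\end{lemma}

Together with \eqref{eq:triple}, this yields the first upper bound.

\begin{theorem}\label{th:logK}
Under criterion $\cG$ or $\cH$, a model with stationary cost at most $n$ at level $\alpha$ has minimax cost $\lesssim n\log K$ at level $\alpha$, from every initial state.
\end{theorem}

Both statements are proven in Appendix~\ref{apd:logK}. The factor $\log K$ stems from a union bound. In order to improve on it, the hypotheses are first reduced to a short list. Each hypothesis carries a weight, which is updated by Bayes' rule after every block of observations. Before each block, however, the weights are adjusted so that every hypothesis with a small weight is certain to gain, on average, if it is true. The next lemma provides this adjustment.

\begin{lemma}\label{lm:weights}
In the setting of the second part of Theorem~\ref{th:hellinger}, let $b=nB$ and let $w$ be a probability vector on $[K]$. Put $\ell_k=-\log w_k$ and $s_k=b/(2(\ell_k+b))$. There is a probability vector $\nu$ with positive rational entries such that $R_\nu=\sum_j\nu_jP_j$ satisfies
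\begin{equation}\label{eq:drift}
 \Bigl(\frac{w_k}{\nu_k}\Bigr)^{s_k}\int P_k^{1-s_k}R_\nu^{s_k}\le e^{-B/320}
 \qquad\text{whenever }4b<\ell_k<\infty.
\end{equation}
\end{lemma}

\begin{theorem}\label{th:list}
Let the stationary cost at level $\beta$ be at most $n$ under criterion $\cF$, and let $\alpha\le\beta$. From every initial state there is a test of level $\alpha$ whose fixed sample size is
\[
 \lesssim n^2\log\Bigl(1+\frac{\log K}{nB}\Bigr)+\frac{nL}{B}.
\]
\end{theorem}

Lemma~\ref{lm:weights} and Theorem~\ref{th:list} are proven in Appendix~\ref{apd:list}. Hellinger integrals whose order is matched to a small prior weight were used for two simple hypotheses by Pensia, Jog and Loh \cite{PJL}.

\section{The Price of Data Dependence}\label{sec:main}

The bounds of the previous section cannot be improved. This is the main result.

\begin{theorem}\label{th:main}
For all $K\ge2$, all $0<\alpha\le1/5$ and all $n\ge50$,
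\begin{align}
 N_{\cH}(n,K,\alpha)&\asymp n^2\log\Bigl(1+\frac{\log K}{n}\Bigr)+n\min\{\log K,L\},\label{eq:H}\\
 N_{\cF}(n,K,\alpha)&\asymp n+n^2\log\Bigl(1+\frac{\log K}{nL}\Bigr),\label{eq:F}\\
 N_{\cG}(n,K,\alpha)&\asymp n\log K.\label{eq:G}
\end{align}
The upper bounds hold for all $n\ge1$. The lower bounds are attained by models with finitely many states and observations, in which every uncertainty set is a density band $\{p:p'\le p\le p''\}$.
\end{theorem}

The proof in Appendix~\ref{apd:main} combines Theorems~\ref{th:logK} and \ref{th:list} with the examples in Section~\ref{sec:examples}.

\section{Discussion}\label{sec:discussion}

\subsection{When data dependence matters}

For a bounded number of hypotheses, all three orders reduce to $n$. The principle of Le Cam and Birg\'e thus extends to sequential tests for Markov processes, uniformly in the error level. For every $K$, the minimax cost is bounded over the initial states if and only if the stationary cost is finite. This gives a meaning in terms of simple hypotheses to the separation requirement discussed in \cite{FZP}.

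For many hypotheses and a fixed error level, the worst ratio of the two costs under $\cH$ and $\cF$ is of order $n\log(1+(\log K)/n)$. It grows almost linearly in $n$ and saturates at $\log K$ when $n$ reaches $\log K$. Lowering the error level affects the two criteria in opposite ways. Once $\alpha\le1/K$, the ratio is bounded for fixed sample size tests, whereas for sequential tests it can be of order $\log K$ for every $n\ge50$.

\subsection{Statistical similarity measures}

The exact solution in \cite{FZP} is governed by an implicitly defined $f$-dissimilarity. If a factor $\log K$ is acceptable, an explicit one can be used instead. Under criterion $\cG$, let $T^*$ be the smallest horizon on which \eqref{eq:triple} holds for all initial states, pairs and feasible laws, and let $N$ be the supremum of the minimax cost over the initial states. Theorem~\ref{th:hellinger} gives $T^*\lesssim N+1$, and the proof of Theorem~\ref{th:logK} gives $N\lesssim T^*\log K$. In a finite model, the largest value of the integral in \eqref{eq:triple} obeys the recursion
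\[
 V_{t+1}(\theta)=\max_{p_0,p_j,p_k}\sum_xp_0(x)^{1-2s}p_j(x)^sp_k(x)^s\,V_t(\xi(\theta,x)),\qquad V_0=1,
\]
in which no likelihood ratios appear as arguments.

\subsection{Scope}

The constants are not optimized, and the tests are obtained from a minimax theorem rather than from an efficient algorithm. The stationary cost is required to be bounded from every initial state. Finally, Theorem~\ref{th:main} describes the worst case. It makes no claim that the loss is of the stated order in a particular model, or in models with few states.

\section{Examples}\label{sec:examples}

Both examples are built from two kinds of states. In a \emph{choice state}, the uncertainty set consists of all distributions on a given set of symbols. In a \emph{chance state}, it consists of a single distribution. Both are density bands with respect to the counting measure. It is convenient to attribute the choices to an adversary, who knows the true hypothesis. Under a stationary law, the adversary sees only the current state.

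\subsection{A walk down a binary tree}

The first example adapts the trees that separate online from batch learning \cite{Littlestone,Alon}. Let $K\ge3$, $m=\lfloor\log_2(K-1)\rfloor$ and $\eta\in(0,1)$. Besides $\mathcal H_1$, there is one hypothesis for each word $w\in\{0,1\}^m$. Time is divided into periods of $r=\lfloor n/4\rfloor$ observations. A period consists of $r-2$ blank symbols, the choice of a binary string $v$ of length $|v|<m$, and one chance symbol.
\begin{itemize}
\item Under $\mathcal H_1$, any $v$ may be chosen, and the chance symbol is a fair bit.
\item Under the hypothesis $w$, the string $v$ has to be a prefix of $w$. The chance symbol is the name of the hypothesis with probability $\eta$, and the bit $w_{|v|+1}$ otherwise.
\item Under any remaining hypothesis, $v$ is arbitrary and the chance symbol is its name.
\end{itemize}
The state records the position within the period and, for the chance symbol only, the string $v$.

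\begin{theorem}\label{th:tree}
Let $n\ge50$, and let the minimax cost refer to a start at the beginning of a period. For $\eta=1/2$, the model has stationary cost at most $n$ and minimax cost $\gtrsim n\min\{\log K,L\}$ under criterion $\cH$. For $\eta=1/(2m)$ and $\Pcal_0=\Pcal_1$, it has stationary cost at most $n$ and minimax cost $\gtrsim n\log K$ under criterion $\cG$.
\end{theorem}

\subsection{A hash function among decoys}

In the second example, the adversary has to disclose hash values of the true hypothesis. It may reuse the same hash function, which discloses nothing new, provided that it can find this function in a growing list of decoys. Let $K\ge4$ and
\[
 r=\lfloor n/5\rfloor-1,\qquad\lambda=\lceil(12/\beta)^2\rceil,\qquad q_{\max}=\lceil\lambda^{32}(5K)^{4/r}\rceil.
\]
Time is divided into epochs of $2(r+1)$ observations. Under $\mathcal H_k$, an epoch starts in an idle state and proceeds as follows.
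\begin{enumerate}
\item The adversary chooses a set $S\subset[K]$ with $k\in S$ and an integer $q$ with $\lambda^{32}|S|^{4/r}\le q\le q_{\max}$. Let $U$ be the uniform distribution on the functions $[K]\to[q]$. Chance draws a list that consists of one function with law $U$.
\item For $t=1,\dots,r$, the current list has $\lambda^{t-1}$ entries. The adversary chooses a position in it; let $g_t$ be the function in this position. The next observation contains $g_t(k)$. If $t<r$, it also contains a new list of length $\lambda^t$, which has $g_t$ in a uniformly random position and independent draws from $U$ in all others.
\end{enumerate}
The choices and the lists are observed, but the random position is not. The state is $(t,S,q,\text{list})$ before a position is chosen and $(t,S,q,g_t)$ afterwards. At the end of the epoch it returns to idle. The epoch is called \emph{conclusive} if no $j\in S\setminus\{k\}$ satisfies $g_t(j)=g_t(k)$ for all $t$. In this case the observations identify $k$.

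\begin{theorem}\label{th:hash}
Let $n\ge50$.
\begin{enumerate}
\item Under every stationary law of every hypothesis, each complete epoch is conclusive with conditional probability at least $1-\beta$, given the past.
\item There is an integer $I\ge0$ with $I+1\gtrsim n\log(1+(\log K)/(nB))$ such that, from the idle state, every test of level $\alpha$ has cost at least $I(r+1)/5$ under $\cH$ and under $\cF$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:tree} and \ref{th:hash} are proven in Appendices~\ref{apd:tree} and \ref{apd:hash}. In both examples, one test works for all stationary laws at once. The loss is therefore caused by the memory of the adversary, and not by the kernels being unknown.

\appendix

\section{Proof of Lemma~\ref{lm:projection}}\label{apd:projection}

Let $\kappa=2^{-1/n}$. Define a finite measure $W$ on the histories of length less than $T$ by giving those of length $t$ the weight $\kappa^tQ$. Let $m$ be the image of $W$ under the map that takes a history to its final state. Disintegrate $W$ into probability measures $W_\theta$ which, for $m$-almost every $\theta$, are concentrated on the histories $h$ with final state $\theta$. Put
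\[
 \bar q_\theta=\int Q(\cdot\mid h)\,W_\theta(\dint h),\qquad p^\circ_\theta=\int P(\cdot\mid h)\,W_\theta(\dint h).
\]
An average of elements of a closed convex subset of $L^1(\mu)$ lies in this subset, by the Hahn--Banach theorem. Hence $p^\circ_\theta\in\Pcal_\theta^{(k)}$. On the exceptional null set, both functions are completed by means of Assumption~3. Let $\bar Q$ and $P^\circ$ be the laws that they generate from $\theta_0$.

Let $v=m+\kappa^TQ(\Theta_T\in\cdot)$ and $a=\dint m/\dint v\in[0,1]$. Consider a process that starts at $\theta_0$ and, in state $\theta$, is killed with probability $1-a(\theta)$ and otherwise draws its next observation from $\bar q_\theta$. Let $u_t$ be the subprobability law of its state after $t$ draws, and let $\Phi$ be the positive linear map with $u_{t+1}=\Phi u_t$. Since $av=m$, the definition of $\bar q$ gives
\[
 \Phi v=\sum_{t<T}\kappa^tQ(\Theta_{t+1}\in\cdot),\qquad\text{so that}\qquad v=u_0+\kappa\Phi v.
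\]
Iterating this identity shows that $\sum_t\kappa^tu_t\le v$, and hence that $\sum_{t<n}u_t\le2v$. The probability of being killed before the $n$th draw is therefore at most
\[
 2\int(1-a)\,\dint v=2\kappa^T=1/8.
\]
Let $\tilde Q$ be the law of the first $n$ observations, restricted to the event that no such killing occurs.

To define $Q'$, let the process continue with the kernel $p^\circ$ after it has been killed. Then $Q'\ge\tilde Q$. Given the past observations, the next one is drawn from a mixture of $\bar q_\theta$ and $p_\theta^\circ$, in which $\bar q_\theta$ is weighted with the conditional probability of being alive for this draw. By the chain rule and the convexity of $D$,
\begin{equation}\label{eq:killed}
 D(Q'\|P^\circ)\le\sum_{t<n}\int D(\bar q_\theta\|p^\circ_\theta)\,a(\theta)\,u_t(\dint\theta)\le2\int D(\bar q_\theta\|p^\circ_\theta)\,m(\dint\theta).
\end{equation}
By joint convexity, the last integral is at most $\int D(Q(\cdot\mid h)\|P(\cdot\mid h))\,W(\dint h)\le D(Q\|P)$. This proves the first statement.

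For the second statement, let $m_R$ and $\bar r$ be constructed from $R$ as $m$ and $\bar q$ are from $Q$. Define $Q''$ by continuing with $\bar r$ after the killing. Then \eqref{eq:killed} holds with $Q''$, $\bar R$ and $\bar r$. The measures $m$ and $m_R$ have the same mass, so that
\[
 \int D(\bar q_\theta\|\bar r_\theta)\,m(\dint\theta)\le D(m\otimes\bar q\,\|\,m_R\otimes\bar r)\le\sum_{t<T}\kappa^tD(Q\|R)\le4nD(Q\|R).
\]
The middle step uses convexity and data processing, since $m\otimes\bar q$ is the sum of the laws of $(\Theta_t,X_{t+1})$ under $Q$ with weights $\kappa^t$, and likewise for $R$. \qed

\section{Proof of Theorem~\ref{th:hellinger}}\label{apd:hellinger}

Two auxiliary facts are used. Events may depend on the randomization of a test.
\begin{enumerate}
\item[(I)] Let $R_i$ be finitely many densities, let $\sigma_i>0$ sum to one, and let $H=\int\prod_iR_i^{\sigma_i}>0$. Then $Q=H^{-1}\prod_iR_i^{\sigma_i}$ satisfies $\sum_i\sigma_iD(Q\|R_i)=-\log H$. This well-known identity follows by integrating $\sum_i\sigma_i\log(Q/R_i)=-\log H$ with respect to $Q$.
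\item[(II)] In the first part of Lemma~\ref{lm:projection}, if $P^\circ(A)\le\beta$ and $D(Q\|P)<B/80$, then $\tilde Q(A)<3/8$. Otherwise data processing would give $\kl(3/8,\beta)\le D(Q'\|P^\circ)<B/40$. However, $\kl(3/8,e^{-B})$ exceeds $0.038>B/40$ at $B=\log4$, and its derivative in $B$ is at least $1/6$ from there on.
\end{enumerate}

Suppose that \eqref{eq:triple} fails. Since $1-2s\ge1/2$, fact (I) provides a density $Q$ with
\[
 D(Q\|P_0)<1/160,\qquad D(Q\|P_j)<L/80,\qquad D(Q\|P_k)<L/80.
\]
Apply Lemma~\ref{lm:projection} with $32n$ in place of $n$ to obtain $P_0^\circ$, $P_j^\circ$ and $P_k^\circ$. Choose the other kernels arbitrarily, and take a test of level $\alpha$ and cost at most $n$ for the resulting simple problem. By the inequalities of Markov and Pinsker,
\[
 \tilde Q(\tau>32n)\le1/32+\sqrt{1/160}<1/8.
\]
By (II) with $\beta=\alpha$, each of the events $\{\tau\le32n,\delta\ne j\}$ and $\{\tau\le32n,\delta\ne k\}$ has $\tilde Q$-measure less than $3/8$. The three events cover the sample space, which contradicts the mass of $\tilde Q$ being at least $7/8$. Under criterion $\cH$, assume without loss of generality that $k\ne i$, and use $P_0^\circ$ as the law of $\mathcal H_i$. Since $1/160<L/80$, the same argument applies with $i$ in place of $j$.

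If \eqref{eq:pair} fails, then (I) provides $Q$ with $D(Q\|P_j)<B/80$ and $D(Q\|P_k)<B/80$. For an $n$-sample test of the projected problem, (II) shows that $\{\delta\ne j\}$ and $\{\delta\ne k\}$ both have $\tilde Q$-measure less than $3/8$. This is again a contradiction.

It remains to prove \eqref{eq:packing}. For every $k$ with $d_k<B/160$, fact (I) provides $Q_k$ with
\[
 D(Q_k\|P_k)<B/80,\qquad D(Q_k\|R)\le d_k/s_k.
\]
Let $P_k^\circ$ be the stationary law obtained from $Q_k$ and $P_k$, and choose the other kernels arbitrarily. Take an $n$-sample test $\delta$ of level $\beta$ for these kernels, and put $c_k=\bar R(\delta=k)$. By (II), $\tilde Q_k(\delta=k)\ge1/2$. The second part of Lemma~\ref{lm:projection}, data processing and the bound $\kl(x,y)\ge x\log(1/y)-\log2$ now give
\[
 \tfrac12\log(1/c_k)-\log2\le8nd_k/s_k.
\]
Hence $\exp(-16nd_k/s_k)\le4c_k$, and the $c_k$ sum to at most one. \qed

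\section{Proof of Lemma~\ref{lm:minimax} and Theorem~\ref{th:logK}}\label{apd:logK}

The randomized rules form a convex and weak$^*$ compact set, on which each expectation is continuous and affine. It therefore suffices to satisfy finitely many of the inequalities in Lemma~\ref{lm:minimax}. If this were impossible, separation in a Euclidean space would yield a convex combination of their left-hand sides that is positive for every rule. By the convexity of the sets $\mathcal C_i$, this combination has the form $\sum_i\pi_i\E_{P_i}[c_i(\delta)]$ with $\pi_i\ge0$ and $P_i\in\mathcal C_i$. This contradicts the assumption and proves the lemma.

Now assume \eqref{eq:triple} on the horizon $T=128n$. Let $0<a\le\alpha$ and, for $i\ge1$,
\[
 a_i=2^{-i}a,\qquad m_i=\bigl\lceil320\bigl(2\log K+2s\log(1/a_i)+i\log2\bigr)\bigr\rceil.
\]
Consider known feasible laws with densities $z_0,\dots,z_K$ on the horizon $m_iT$. As in Lorden's 2-SPRT \cite{Lorden}, each hypothesis is compared with the law that determines the run length. Call $k$ plausible if $z_k>a_iz_0$. Abstain if two hypotheses are plausible. Otherwise decide for the plausible one, or arbitrarily if there is none. A wrong decision under $\mathcal H_k$ implies $z_k\le a_iz_0$, which has probability at most $a_i$. Applying \eqref{eq:triple} to one block at a time, starting with the last, gives
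\[
 P_0(\text{abstain})\le\sum_{j<k}a_i^{-2s}\int z_0^{1-2s}z_j^sz_k^s\le K^2a_i^{-2s}e^{-m_i/320}\le2^{-i}.
\]
By Lemma~\ref{lm:minimax}, there is one rule with these properties for all feasible laws.

Apply these rules at the times $m_1T,m_2T,\dots$, each to all observations so far, and stop at the first one that does not abstain. The resulting test has level $\sum_ia_i=a$, and its expected run length under $\Pcal_0$ is at most
\[
 T\sum_{i\ge1}2^{-(i-1)}m_i\lesssim T\Bigl(\log K+\frac{\log(1/a)}{L}\Bigr).
\]
For criterion $\cG$, take $a=\alpha$. For criterion $\cH$, take $a=\alpha/K$, run the $K$ tests for $\Pcal_0=\Pcal_1,\dots,\Pcal_K$ in parallel, and adopt the first decision. \qed

\section{Proof of Lemma~\ref{lm:weights} and Theorem~\ref{th:list}}\label{apd:list}

Let $A=\{k:4b<\ell_k<\infty\}$, which may be assumed to be nonempty, and let $\varepsilon=1/(80n)$. For a probability vector $\nu$ on $A$ and $k\in A$, put
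\[
 d_k(\nu)=-\log\int P_k^{1-s_k}R_\nu^{s_k},\qquad v_k(\nu)=\frac15\max\Bigl\{w_k,\exp\Bigl(-\frac{d_k(\nu)}{\varepsilon s_k}\Bigr)\Bigr\}.
\]
Each $v_k$ is positive and, by dominated convergence, continuous. If the second term in the maximum is the larger one, then $d_k(\nu)<\varepsilon s_k\ell_k<\varepsilon b/2=B/160$. Therefore \eqref{eq:packing} implies $\sum_{k\in A}v_k(\nu)\le1$.

By Brouwer's theorem, there is a probability vector $\nu$ on $A$ whose entries are proportional to $w_k^{1-\varepsilon}v_k(\nu)^\varepsilon$. By H\"older's inequality these numbers sum to at most one, so that $\nu_k\ge w_k^{1-\varepsilon}v_k(\nu)^\varepsilon>0$. Consequently,
\[
 \Bigl(\frac{w_k}{\nu_k}\Bigr)^{s_k}e^{-d_k(\nu)}\le\Bigl(\frac{w_k}{v_k(\nu)}\Bigr)^{\varepsilon s_k}e^{-d_k(\nu)}\le\exp\bigl(-\varepsilon s_k(\ell_k-\log5)\bigr).
\]
Since $b\ge\log4$, it holds that $\ell_k>4b>b+2\log5$, and hence that $s_k(\ell_k-\log5)>b/4$. Thus \eqref{eq:drift} holds strictly. By continuity, it persists for a nearby probability vector on $[K]$ with positive rational entries. This proves the lemma.

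By Lemma~\ref{lm:minimax}, it suffices to prove Theorem~\ref{th:list} for known feasible laws. The observations are processed in blocks of length $4n$, in two stages.

In the first stage, start with the weights $w_k=1/K$. Before each block, let $P_1,\dots,P_K$ be the conditional laws of this block given the past. Let $\nu$ be the first vector that satisfies \eqref{eq:drift} in a fixed enumeration of the positive rational probability vectors. This choice is measurable. After observing the block $x$, replace $w_k$ by $w_k'=\nu_kP_k(x)/R_\nu(x)$. A hypothesis is put on a list as soon as its weight is at least $e^{-4b}$, and it stays there.

Let $\mathcal H_k$ be true, so that its weight is almost surely positive, and let $F(\ell)=(1+\ell/b)^{b/2}$. The function $\log F$ is concave and has derivative $s_k$ at $\ell_k$. With $\ell_k'=-\log w_k'\ge0$, this gives
\[
 F(\ell'_k)\le F(\ell_k)\,e^{s_k(\ell_k'-\ell_k)}=F(\ell_k)\Bigl(\frac{w_k}{\nu_k}\Bigr)^{s_k}\Bigl(\frac{R_\nu(x)}{P_k(x)}\Bigr)^{s_k}.
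\]
As long as $k$ is not listed, \eqref{eq:drift} shows that the conditional mean of $F(\ell'_k)$ is at most $e^{-B/320}F(\ell_k)$. Since $F\ge1$, the probability that $k$ is not listed after $m_1$ blocks is at most $F(\log K)e^{-m_1B/320}$. This is at most $\alpha/2$ for
\[
 m_1=\Bigl\lceil160\,n\log\Bigl(1+\frac{\log K}{b}\Bigr)+\frac{320}{B}\log\frac2\alpha\Bigr\rceil.
\]
At most $e^{4b}$ hypotheses are added at a time, so the list has at most $\Lambda=\min\{K,(m_1+1)e^{4b}\}$ members.

In the second stage, observe $m_2=\lceil(160/B)\log(2\Lambda/\alpha)\rceil$ further blocks. Decide for a listed hypothesis under which these blocks have the largest conditional likelihood, or arbitrarily if the list is empty. By \eqref{eq:pair}, applied to one block at a time, a given $j\ne k$ reaches or exceeds the likelihood of $k$ with conditional probability at most $e^{-m_2B/160}\le\alpha/(2\Lambda)$. The overall error probability is thus at most $\alpha$.

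Finally,
\[
 \log\Lambda\le m_1+4\min\{\log K,b\}\lesssim m_1+b\log\Bigl(1+\frac{\log K}{b}\Bigr),
\]
so that $m_2\lesssim m_1$. Since $L\ge B$, the sample size $4n(m_1+m_2)$ is of the stated order. \qed

\section{Proof of Theorem~\ref{th:tree}}\label{apd:tree}

Consider the following test. From the first complete period on, record each string $v$ together with the bit that follows it. Accept a hypothesis when its name is observed. Accept $\mathcal H_1$ when two recorded strings are such that neither is a prefix of the other. This test never errs.

Under a stationary law of $\mathcal H_1$, the strings $v$ are independent of the bits. Given $t$ strings and the bit that follows a longest one, at most one configuration of the other $t-1$ bits lets the test continue. The expected number of complete periods is hence at most $1+\sum_{t\ge1}2^{-(t-1)}=3$. For $\eta=1/2$, it is at most $2$ under the other hypotheses. In both cases of the theorem, the stationary cost is at most $4r\le n$.

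Now let the adversary choose $v$ as the string of all bits observed so far, during the first $m$ periods and until a name appears. This is feasible under $\mathcal H_1$ and under every word $w$. For $t\le m$, each sequence of $t$ bits has probability $2^{-t}$ under $\mathcal H_1$, and probability $(1-\eta)^t2^{-t}$ under the uniform mixture of the words. A test of level $\alpha$ accepts $\mathcal H_1$ with probability at most $\alpha$ under this mixture. Under $\mathcal H_1$ it therefore satisfies
\[
 P(\tau\le tr)\le\alpha+\alpha(1-\eta)^{-t}.
\]
For $\eta=1/2$, take $t=\min\{m,\lfloor\log_2(1/(2\alpha))\rfloor\}\gtrsim\min\{\log K,L\}$. For $\eta=1/(2m)$, take $t=m\gtrsim\log K$, so that $(1-\eta)^{-t}\le2$. In both cases the right-hand side is at most $0.7$, and hence $\E[\tau]\ge0.3\,tr$. \qed

\section{Proof of Theorem~\ref{th:hash}}\label{apd:hash}

\subsection*{Stationary laws}

Fix $k$ and a kernel, and condition on the choice of $(S,q)$. Call the $t$th pick \emph{old} if the chosen position is the one in which $g_{t-1}$ was placed, and \emph{fresh} otherwise. The first pick is fresh. Let $f_t$ be the number of fresh picks among the first $t$, and let $\mathcal G_t$ be generated by the first $t$ functions and their labels as old or fresh. Given $\mathcal G_t$, the law of the next function and its label depends only on $g_t$. It has two properties.
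\begin{enumerate}
\item[(a)] For every set $A$ of functions, $P(\text{pick $t$ is fresh},\,g_t\in A\mid\mathcal G_{t-1})\le\lambda^{t-1}U(A)$. This is a union bound over the list.
\item[(b)] For $t\ge2$, the function $o_t(g)=P(\text{pick $t$ is old}\mid g_{t-1}=g)$ satisfies $\int o_t\,\dint U=\lambda^{-(t-1)}$. Indeed, if $g_{t-1}$ has law $U$, the list is independent of the position of $g_{t-1}$.
\end{enumerate}

First, it is shown that most picks are fresh. Given $\mathcal G_{a-1}$, the probability that pick $a$ is fresh and the next $i\ge1$ picks are old is at most $\lambda^{a-1}\int o_{a+i}\,\dint U=\lambda^{-i}$. Multiplying over such runs, a given sequence of labels with $i$ old picks in total has probability at most $\lambda^{-i}$. Hence
\begin{equation}\label{eq:fresh}
 P(f_t\le t/2\text{ for some }1\le t\le r)\le\sum_{t\ge1}2^t\lambda^{-t/2}\le\beta/3.
\end{equation}

Second, the adversary can use the long lists to protect a few hypotheses from being eliminated. For $1\le t<r$, let
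\[
 J_t(g)=\bigl\{j\ne k:\ P\bigl(\text{pick $t+1$ is fresh},\ g_{t+1}(j)=g_{t+1}(k)\mid g_t=g\bigr)>q^{-1/2}\bigr\}.
\]
By (a) and $q\ge\lambda^{32}$, this set is empty for $t\le16$. To bound its size $z$ in general, let $Y$ be the number of $j\in J_t(g)$ with $g_{t+1}(j)=g_{t+1}(k)$ if the pick is fresh, and let $Y=0$ otherwise. Under $U$, these coincidences are independent and have probability $1/q$. Jensen's inequality and (a) give
\[
 e^{z/\sqrt q}\le\E[e^Y\mid g_t=g]\le1+\lambda^t\bigl(1+(e-1)/q\bigr)^z\le2\lambda^te^{2z/q}.
\]
As $q\ge16$, it follows that
\begin{equation}\label{eq:protected}
 |J_t(g)|\le2\sqrt q\,\log(2\lambda^t)\le2\sqrt q\,\lambda^t.
\end{equation}

Third, it is shown that the protected hypotheses have most likely been eliminated already. Let $Z_t$ be the set of $j\in S\setminus\{k\}$ with $g_i(j)=g_i(k)$ for all $i\le t$. Let $\sigma$ be the first $t\in\{1,\dots,r-1\}$ with $Z_t\cap J_t(g_t)\ne\emptyset$, and let $\sigma=r$ if there is none. For every $j$ and $0\le t\le r$,
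\begin{equation}\label{eq:moment}
 \E\bigl[\Ind(j\in Z_t,\ \sigma\ge t)\,q^{f_t/2}\bigr]\le2^t.
\end{equation}
This is clear for $t=0$ and $t=1$. If $j\in Z_t$ and $\sigma>t$, then $j\notin J_t(g_t)$. In the next step, an old pick thus contributes a factor of at most $1$ to the conditional mean, and a fresh pick a factor of at most $q^{1/2}q^{-1/2}=1$. Induction gives \eqref{eq:moment}.

Suppose that $\sigma=t<r$ and $f_t>t/2$, which requires $t>16$. Let $a\le t$ be the last fresh pick. Then $g_t=g_a$ and $f_{a-1}\ge t/2-1$, and $Z_{a-1}$ meets $J_t(g_a)$. By (a), \eqref{eq:protected} and \eqref{eq:moment},
\begin{align*}
 P(\sigma=t,\ f_t>t/2)&\le\sum_{a=1}^t\lambda^{a-1}\int\sum_{j\in J_t(g)}P\bigl(j\in Z_{a-1},\ \sigma\ge a-1,\ f_{a-1}\ge\tfrac t2-1\bigr)\,U(\dint g)\\
 &\le t\lambda^t\cdot2\sqrt q\,\lambda^t\cdot2^tq^{1/2-t/4}\le(4\lambda^2)^tq^{-t/8}\le(4/\lambda^2)^t.
\end{align*}
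The sum of these bounds over $t>16$ is less than $\beta/3$.

Finally, \eqref{eq:moment} and $q\ge\lambda^{32}|S|^{4/r}$ give
\[
 P(\sigma=r,\ f_r>r/2,\ Z_r\ne\emptyset)\le|S|\,2^rq^{-r/4}\le(2\lambda^{-8})^r\le\beta/3.
\]
Together with \eqref{eq:fresh}, this shows that $P(Z_r\ne\emptyset)\le\beta$, which is the first statement.

\subsection*{Data dependent laws}

Define a deterministic schedule by
\[
 u_0=K-1,\qquad q_i=\lceil\lambda^{32}(5u_i)^{4/r}\rceil,\qquad u_{i+1}=u_i/q_i,
\]
and let $y_i=\log(5u_i)+9r\log\lambda$. As long as $u_i\ge2$, it holds that $\log q_i\le4y_i/r$. Since $r\ge8$, this implies $y_{i+1}\ge(1-4/r)y_i\ge e^{-8/r}y_i$. By induction, $u_i\ge2$ for all $i\le I$, where
\[
 I=\Bigl\lfloor\frac r8\log\Bigl(1+\frac{\log((K-1)/2)}{\log10+9r\log\lambda}\Bigr)\Bigr\rfloor.
\]
Here $r\asymp n$, $\log\lambda\asymp B$ and $\log((K-1)/2)\asymp\log K$. Since $\log(1+cx)\ge c\log(1+x)$ for $0\le c\le1$, the integer $I$ satisfies the stated bound.

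Let $S_i$ be the set of hypotheses that agree with all hash values disclosed in the first $i$ epochs. In the next epoch, the adversary chooses $(S_i,q_i)$ if $i<I$ and $|S_i|\le5u_i$, and $(S_i,q_{\max})$ otherwise. Within the epoch, it always chooses the first position that holds $g_1$. These choices are feasible, and they are the same functions of the history under all hypotheses in $S_i$. Under a uniform prior, the posterior after $i$ epochs is therefore uniform on $S_i$.

While the schedule is followed, each false hypothesis in $S_i$ survives the next epoch independently with probability $1/q_i$. Thus $|S_i|-1$ can be coupled with a process $Y_i$ that starts at $K-1$ and is thinned binomially with these probabilities. The sequence $Y_i/u_i$ is a nonnegative martingale with mean one, and $P(Y_I=0)\le e^{-u_I}\le e^{-2}$. With probability at least $3/4-e^{-2}>0.6$, it follows that $Y_i\le4u_i$ for all $i\le I$ and that $Y_I\ge1$. On this event the schedule is followed throughout, and $|S_I|\ge2$.

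Every decision based on $I$ epochs consequently has an average error probability of at least $0.3$. A test of level $\alpha\le0.2$ must then run for more than $2I(r+1)$ observations with probability at least $0.1$ under some hypothesis. This proves the second statement. \qed

\section{Proof of Theorem~\ref{th:main}}\label{apd:main}

The upper bound in \eqref{eq:G} is Theorem~\ref{th:logK}, and the one in \eqref{eq:F} is Theorem~\ref{th:list} with $\beta=\alpha$. Under criterion $\cH$, truncate the tests for the simple problems after $20n$ observations. Their error probabilities are then at most $\alpha+1/20\le1/4$. Theorem~\ref{th:list} with $\beta=1/4$ gives
\[
 N_{\cH}(n,K,\alpha)\lesssim n^2\log\Bigl(1+\frac{\log K}{n}\Bigr)+nL.
\]
This is the upper bound in \eqref{eq:H} if $L\le\log K$. Otherwise the bound follows from Theorem~\ref{th:logK}.

For the lower bounds, first consider a periodic model that emits $n-1$ blank symbols and then the name of the true hypothesis, with $\Pcal_0=\Pcal_1$. Its stationary cost is at most $n$. From the beginning of a period, a test of level $\alpha$ stops before time $n$ with probability at most $2\alpha$. Hence all three quantities are at least $3n/5$, which settles the case $K\le3$.

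Let $K\ge4$. Theorem~\ref{th:tree} gives the lower bound in \eqref{eq:G} and the second term in \eqref{eq:H}. In the model of Theorem~\ref{th:hash}, a test can wait for the idle state and then observe complete epochs. With $\beta=\alpha$, one complete epoch suffices for level $\alpha$, so that the stationary cost under $\cF$ is at most $4(r+1)\le n$. With $\beta=1/4$, stopping after the first conclusive epoch gives an error-free test, so that the stationary cost under $\cH$ is at most $2(r+1)(1+4/3)\le n$. For these two choices of $\beta$, respectively, $N_{\cF}$ and $N_{\cH}$ are therefore at least
\[
 \max\Bigl\{\frac{3n}5,\frac{I(r+1)}5\Bigr\}\gtrsim n(I+1)\gtrsim n^2\log\Bigl(1+\frac{\log K}{nB}\Bigr).
\]
Each term in \eqref{eq:H} and \eqref{eq:F} is thus attained by a finite band model, and the larger of two terms is at least half of their sum. \qed

\end{document}
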